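\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calN}{\mathcal N}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hel}{\operatorname{Hel}^2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\dn}[1]{\|#1\|_\diamond}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal tomography of high-fidelity gates with and without quantum memory}
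\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Process tomography is usually applied to gates whose infidelity is already known to be small, whereas its worst-case cost is established using highly mixed channels. We ask what such a promise is worth, and whether the advantage of quantum memory survives it. Consider a $d$-dimensional gate of arbitrary Kraus rank and entanglement infidelity at most $q$, to be learned to diamond-norm error $\eps$. For every $q$ above a constant multiple of $\eps/d$, the scale at which noise becomes visible, we determine the query complexity up to universal constants. It is
\[
\Theta\Big(\frac{d^2}{\eps^2}+\frac{qd^6}{\eps^2}\min\Big\{1,\frac{q^2}{\eps^2}\Big\}\Big)
\quad\text{without quantum memory,}\qquad
\Theta\Big(\frac{qd^4}{\eps^2}\min\Big\{1,\frac{q}{\eps^2},\frac{q^2d}{\eps^2}\Big\}\Big)
\quad\text{with it.}
\]
For non-adaptive protocols without memory, $q^2/\eps^2$ is replaced by $q/\eps$. Classical adaptivity, which is useless for general channels, can therefore save a factor of order $d$ for good gates. Quantum memory saves a further factor $\Omega(d)$ throughout this range. Its benefit is limited by interference between noisy inputs and inputs whose own error probability is far below $\eps$.
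\end{abstract}

\maketitle

\section{Introduction}

In process tomography one uses an unknown quantum channel several times and returns a classical description of it~\cite{ChuangNielsen}. The error is measured in diamond norm, which controls every experiment in which the channel might later be used.

For an arbitrary channel on $\C^d$, the cost of reaching error $\eps$ is now known. Coherent protocols, which have a quantum memory, need $\Theta(d^4/\eps^2)$ queries~\cite{MeleBittel,CZY,CGOYZ}. Incoherent protocols, which measure after every query, need $\Theta(d^6/\eps^2)$ whether or not they are adaptive. The latter result is due to Bravo-Prieto, Gong and Mele~\cite{BGM}, following work on non-adaptive protocols~\cite{SKKG,Oufkir}.

Ref.~\cite{BGM} notes that its hard channels are nearly depolarizing, unlike good gates, and proposes to study channels of small Kraus rank $r$. That problem is largely settled. The incoherent cost is $\widetilde\Theta(r^2d^2/\eps^2)$~\cite{COinc}. The coherent cost is $\Theta(rd^2/\eps^2)$ for $r\ge2$~\cite{MeleBittel,CZY,CGOYZ} and $\Theta(d^2/\eps)$ for unitaries~\cite{HKOT}, and parallel queries suffice~\cite{COnear}. However, any amount of depolarizing noise gives a gate full Kraus rank. What an experimenter typically knows is a bound on the \emph{infidelity}, for instance from randomized benchmarking~\cite{MGE}. The relation between infidelity and diamond distance has been studied in depth~\cite{SWS,KLDF,CAE}, and small error rates are known to help in learning Pauli channels~\cite{FW,FO}. To our knowledge, the following question has not been considered.

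\begin{quote}
How many queries does full tomography take for a gate of infidelity at most $q$, and what are quantum memory and adaptivity worth for such a gate?
\end{quote}

Table~\ref{tab} gives the answer. At $q=1$ it reduces to the known rates. As $q$ decreases, the cost of learning the noise first falls in proportion to $q$. It then falls faster, from a point that depends on the model.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
 & non-adaptive & adaptive\\
\midrule
without memory &
$\dfrac{d^2}{\eps^2}+\dfrac{qd^6}{\eps^2}\min\Big\{1,\dfrac q\eps\Big\}$ &
$\dfrac{d^2}{\eps^2}+\dfrac{qd^6}{\eps^2}\min\Big\{1,\dfrac{q^2}{\eps^2}\Big\}$\\
with memory &
$\dfrac{qd^4}{\eps^2}\ \ (*)$ &
$\dfrac{qd^4}{\eps^2}\min\Big\{1,\dfrac q{\eps^2},\dfrac{q^2d}{\eps^2}\Big\}$\\
\bottomrule
\end{tabular}
\caption{Query complexity for a known target gate and $q\ge C_\star\eps/d$. The unmarked entries are tight up to constants. The entry $(*)$ is a lower bound, and is tight up to $O(\log^3d)$ when $q\ge d^{-2}$.}
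\label{tab}
\end{table}

These regimes arise because infidelity averages over inputs, while the diamond norm takes the worst one. The promise gives the gate a total error probability $qd$, which it may distribute unevenly over $d$ input directions. Our incoherent lower bounds concentrate it on a subspace and place the hard family of Ref.~\cite{BGM} there. (Perturbations hidden on few inputs also occur in channel testing~\cite{FFGO}.) The coherent bound needs a different family. Two directions with error probabilities $p_1$ and $p_2$ can interfere with strength $\sqrt{p_1p_2}$, so a few very noisy directions force the learner to study many quiet ones. We analyze this family by Assouad's method~\cite{Yu} and an adversary argument~\cite{Ambainis}. As in noisy metrology~\cite{DM}, we use the freedom to choose Stinespring dilations. Here an explicit choice for each pair of neighboring channels rules out any Heisenberg-type gain.

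Our protocols first herald errors with an entangled probe, in the spirit of Ref.~\cite{ML}. They sort input directions by error probability, and learn the interference between two groups only if $p_1p_2\gtrsim\eps^2$. The resulting errors decay geometrically on both sides of this hyperbola, which is why no logarithm appears. Sorting by spectral scale was used for state tomography in Ref.~\cite{CHLLS}, and adaptively chosen inputs in Ref.~\cite{COinc}. The underlying state estimators are those of Refs.~\cite{GKKT,PSTW}. For very small $q$ we also adapt the bootstrapping method of Ref.~\cite{HKOT}.

As an example, take $q=1/d$ and a small constant $\eps$, where the earlier upper bounds were $d^6$ and $d^4$. Without memory the cost is $\Theta(d^4)$ non-adaptively and $\Theta(d^3)$ adaptively. With memory it is $\widetilde\Theta(d^3)$ for parallel queries and $\Theta(d^2)$ in general. Classical adaptivity is thus worth as much as quantum memory here, and with both the gate is no harder to learn than a unitary.

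\section{Preliminaries}

Channels act from $A=\C^d$ to $B=\C^d$, with $d\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For a unitary $V$ we write $\calV(\rho)=V\rho V^\dagger$.

\subsection{Choi convention}

Put $\kket L=\sum_i\ket i\otimes L\ket i$. A linear map $\Delta$ has Choi operator $\Gamma_\Delta=\sum_{i,j}\ket i\bra j\otimes\Delta(\ket i\bra j)$, and $J_\Delta=\Gamma_\Delta/d$. A channel with Kraus operators $L_j$ has $\Gamma_\Phi=\sum_j\kket{L_j}\bbra{L_j}$. The diamond norm is~\cite{Watrous}
\begin{equation}\label{eq:diamond}
\dn\Delta=\max_{\|S\|_2=\|S'\|_2=1}\|(S\otimes I)\Gamma_\Delta(S'\otimes I)\|_1 .
\end{equation}
We also use $\|\Delta\|_\times=\max|\bra{u\otimes a}\Gamma_\Delta\ket{v\otimes b}|$, where the maximum is over unit vectors $u,v,a,b$.

\subsection{High-fidelity gates}

The entanglement fidelity of $\Phi$ with a target unitary $U$ is $F(\Phi,U)=\bbra U\Gamma_\Phi\kket U/d^2$. The average gate infidelity equals $\frac{d}{d+1}(1-F)$. Define
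\[
\calG_q(U)=\{\Phi:F(\Phi,U)\ge1-q\},\qquad \calG_q=\bigcup_U\calG_q(U).
\]
A known target can be undone after each query, so it may be taken to be $I$. The class $\calG_q$ describes an unknown target. We abbreviate
\begin{equation}\label{eq:skl}
s=qd,\qquad \bar p=\min\{s,1\},\qquad k=\min\Big\{d,\frac s\eps\Big\},\qquad \ell=\min\Big\{d,\frac{s\bar p}{\eps^2}\Big\}.
\end{equation}
Informally, $s$ is the total error probability and $\bar p$ is the most that one direction can carry. At most $k$ directions are noisy enough to matter on their own, and at most $\ell$ matter through interference.

\subsection{Protocols and testers}

A protocol \emph{learns} a class if, for each $\Phi$ in it, its output satisfies $\dn{\widehat\Phi-\Phi}\le\eps$ with probability at least $2/3$.

A \emph{coherent} protocol may apply arbitrary operations between queries. It is \emph{parallel} if the joint input to all queries is prepared in advance. An \emph{incoherent} protocol prepares a state on $A$ and a fresh ancilla, makes one query, measures everything, and repeats. It is \emph{non-adaptive} if its experiments do not depend on earlier outcomes. Random seeds are allowed and are included in the transcript.

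One incoherent round with input marginal $\tau$ is described by a tester~\cite[Lemma~1]{BGM}:
\begin{equation}\label{eq:tester}
\Prob[y]=\Tr(\mathsf T_y\Gamma_\Phi),\qquad \mathsf T_y\succeq0,\qquad\sum_y\mathsf T_y=\tau^\top\otimes I .
\end{equation}
We write sums over outcomes. For general outcome spaces they become integrals of tester densities, as in Ref.~\cite{BGM}.

\section{Main results}

Let $T_{\rm na}$, $T_{\rm ad}$, $T_{\rm par}$ and $T_{\rm coh}$ be the least numbers of queries with which $\calG_q(I)$ can be learned by non-adaptive incoherent, adaptive incoherent, parallel and coherent protocols, respectively.

\begin{theorem}[Tomography of high-fidelity gates]\label{thm:main}
There are universal constants $\eps_\star>0$ and $C_\star\ge1$ such that, for all $d\ge2$, $0<\eps\le\eps_\star$ and $C_\star\eps/d\le q\le1$,
\[
T_{\rm na}\asymp\frac{d^2+skd^4}{\eps^2},\qquad
T_{\rm ad}\asymp\frac{d^2+sk^2d^3}{\eps^2},\qquad
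T_{\rm coh}\asymp\frac{s\ell d^2}{\eps^2},
\]
and
\[
\frac{sd^3}{\eps^2}\lesssim T_{\rm par}\lesssim\frac{d^2+sd^3\log^3d}{\eps^2}.
\]
The rates for $T_{\rm ad}$ and $T_{\rm coh}$ also hold for the larger class $\calG_q$.
\end{theorem}

Substituting Eq.~\eqref{eq:skl} gives Table~\ref{tab}. The memory advantage is
\[
\frac{T_{\rm ad}}{T_{\rm coh}}\asymp\frac{dk^2}{\ell}+\frac1{s\ell},
\]
which is $\Omega(d)$ because $\ell\le k^2$. For $q\ge1/d$ it has order $d^2$ when $\eps\le q$, order $d^2q^2/\eps^2$ when $q\le\eps\le\sqrt q$, and order $qd^2$ when $\eps\ge\sqrt q$. In contrast to the unrestricted problem, it depends on the accuracy.

For smaller $q$ the noise is invisible, and the rates for unitaries take over.

\begin{theorem}[Below the noise threshold]\label{thm:below}
Let $0<\eps\le\eps_\star$. For $q\le C_\star\eps/d$, the coherent query complexity of $\calG_q$ is $\Theta(d^2/\eps)$. There is a universal $c_\star>0$ such that, for $q\le c_\star\eps/d$, its adaptive incoherent query complexity is $\Theta(d^2/\eps^2)$.
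\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section $\eps\le\eps_\star$ and $s\ge C_\star\eps$, where $C_\star$ is large enough and $\eps_\star\le1/C_\star$. Two of our families have a Kraus operator $\sqrt{I-D}$ with $0\preceq D\preceq I$ and $\Tr D\le s/2$. Every such channel lies in $\calG_q(I)$, since
\begin{equation}\label{eq:member}
F(\Phi,I)\ge\big(\Tr\sqrt{I-D}/d\big)^2\ge(1-q/2)^2\ge1-q .
\end{equation}

\subsection{Reduction to single sign flips}

Let $n=\lfloor d/2\rfloor$, and fix orthogonal $n$-dimensional subspaces $B_0,B_1\subseteq B$. Write $\mathsf H(X)=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$.

Call an $a\times b$ sign matrix \emph{regular} if $\|X\|_\infty\le C_0\sqrt{\max\{a,b\}}$. For a suitable universal $C_0$, at least $99.5\%$ of the sign matrices of each size are regular~\cite[Sec.~4.4]{Vershynin}. Call two sign arrays \emph{far} if they differ in at least $1/50$ of their entries. Far regular matrices satisfy
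\begin{equation}\label{eq:far}
\|X-X'\|_1\ge\frac{\|X-X'\|_2^2}{\|X-X'\|_\infty}\ge\frac{ab}{25C_0\sqrt{\max\{a,b\}}}.
\end{equation}
For probability distributions, let $\Hel(\mu,\nu)=1-\sum_z\sqrt{\mu(z)\nu(z)}$.

\begin{lemma}[Assouad reduction]\label{lem:assouad}
Let $\calX\subseteq\{\pm1\}^m$ contain at least $99\%$ of the cube. Write $x'\sim x$ if $x,x'\in\calX$ differ in exactly one entry. Suppose that $\dn{\Phi_x-\Phi_{x'}}>2\eps$ for all far $x,x'\in\calX$. If a protocol learns $\{\Phi_x\}_{x\in\calX}$, its transcript laws satisfy
\[
\calI:=\frac1{m2^m}\sum_{x\in\calX}\sum_{x'\sim x}\Hel(\Prob_x,\Prob_{x'})\ge\frac1{30}.
\]
If the protocol is incoherent, and $\mu_{x,t}$ is the law of outcome $t$ given the history, then also
\begin{equation}\label{eq:chain}
\calI\le\frac1m\max_{x\in\calX}\sum_{t=1}^T\E_x\sum_{x'\sim x}\Hel(\mu_{x,t},\mu_{x',t}).
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:lower}.

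\subsection{Noise concentrated on a subspace}

\begin{proposition}\label{prop:inc}
$T_{\rm ad}\gtrsim sk^2d^3/\eps^2$ and $T_{\rm na}\gtrsim skd^4/\eps^2$.
\end{proposition}

\begin{proof}
Let $C_1$ be a large constant and $C_2=2C_0C_1$. Set
\[
k_0=\min\Big\{d,\Big\lfloor\frac{s}{2C_2\eps}\Big\rfloor\Big\}\asymp k,\qquad p=\frac s{2k_0}\in[C_2\eps,1],\qquad\delta=\frac{C_1\eps}{p\sqrt{k_0d}}.
\]
Let $P$ be a projector of rank $k_0$ on $A$, and put $\Pi=P^\top\otimes I$ and $L_0=\sqrt{I-pP}$. For a regular $k_0n\times k_0n$ sign matrix $X$, let $\mathsf H(X)$ couple $\operatorname{ran}P^\top\otimes B_0$ to $\operatorname{ran}P^\top\otimes B_1$, and define
\[
\Gamma_X=\kket{L_0}\bbra{L_0}+\frac pd\big(\Pi+\delta\,\mathsf H(X)\big).
\]
We have $\Tr_B\mathsf H(X)=0$ and $\delta\|X\|_\infty\le1/2$. So $\Gamma_X$ defines a channel $\Phi_X$, which lies in $\calG_q(I)$ by Eq.~\eqref{eq:member}. Take $S=S'=P^\top/\sqrt{k_0}$ in Eq.~\eqref{eq:diamond}. By Eq.~\eqref{eq:far}, far matrices give channels at distance $\gtrsim p\delta\sqrt{k_0d}=C_1\eps$. We fix $C_1$ so that this distance exceeds $2\eps$.

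Consider one round with tester $\{\mathsf T_y\}$. Outcomes with $\Tr(\Pi\mathsf T_y)=0$ have the same probability for all $X$. For the others,
\[
\mu_X(y)\ge\frac p{2d}\Tr(\Pi\mathsf T_y),\qquad
\sum_{X'\sim X}\big(\mu_X(y)-\mu_{X'}(y)\big)^2\le\frac{8p^2\delta^2}{d^2}\|\Pi\mathsf T_y\Pi\|_2^2\le\frac{8p^2\delta^2}{d^2}\big(\Tr\Pi\mathsf T_y\big)^2 .
\]
The middle inequality is Bessel's, since the matrices $\mathsf H(X-X')$ are orthogonal with squared norm $8$. Using $\Hel(\mu,\nu)\le\frac12\sum_y(\mu(y)-\nu(y))^2/\mu(y)$ and Eq.~\eqref{eq:tester}, we get
\[
\sum_{X'\sim X}\Hel(\mu_X,\mu_{X'})\le8p\delta^2\Tr(P\tau).
\]
Lemma~\ref{lem:assouad} with $m=(k_0n)^2$ now gives
\[
\max_X\sum_t\E_X\Tr(P\tau_t)\gtrsim\frac{k_0^2d^2}{p\delta^2}\asymp\frac{sk^2d^3}{\eps^2}.
\]
The left side is at most $T$, which proves the adaptive bound. For a non-adaptive protocol, the matrix $\sum_t\E\tau_t$ has trace $T$ and does not depend on the channel. Let $P$ project onto its $k_0$ lowest eigenvectors. The left side is then at most $Tk_0/d$.
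\end{proof}

The remaining incoherent term comes from unitary errors. It is known for unrestricted unitaries~\cite{COinc}. We need a local version, which is proved in Appendix~\ref{app:lower}.

\begin{lemma}[Small unitary errors]\label{lem:unitary}
There is a universal $C_3$ such that incoherently learning the unitary channels in $\calG_{C_3\eps^2}(I)$ takes $\Omega(d^2/\eps^2)$ queries.
\end{lemma}

\subsection{Interference between noisy and quiet inputs}

\begin{proposition}\label{prop:coh}
$T_{\rm coh}\gtrsim s\ell d^2/\eps^2$ and $T_{\rm par}\gtrsim sd^3/\eps^2$.
\end{proposition}

\begin{proof}
\emph{The family.} With $C_4=51C_0$, set
\[
k_1=\Big\lceil\frac s8\Big\rceil,\qquad p_1=\frac s{8k_1}\asymp\bar p,\qquad
p_2=\frac{2C_0^2C_4^2\eps^2}{p_1},\qquad k_2=\min\Big\{n,\Big\lfloor\frac s{4p_2}\Big\rfloor\Big\}.
\]
Since $\bar p\ge C_\star\eps$, we have $p_2\le p_1\le1$. Hence $k_1\le k_2\le n$ and $k_2\asymp\ell$. Choose orthogonal subspaces $A_1,A_2\subseteq A$ of dimensions $k_1,k_2$, with projectors $P_1,P_2$. Let $i,c,b,b'$ label orthonormal bases of $A_1,A_2,B_0,B_1$, respectively. Take an environment of dimension $r=k_1n$ with basis labels $e=(i,b)$, and put $\delta=C_4\eps/\sqrt{p_1nr}$. For a sign array $x=(x_{c,b',e})$, define maps $A\to B\otimes\C^r$ by
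\[
N=\sqrt{\frac{p_1}n}\sum_{i,b}\big(\ket b\otimes\ket{i,b}\big)\bra i,\qquad
Z_x=\delta\sum_{c,b',e}x_{c,b',e}\big(\ket{b'}\otimes\ket e\big)\bra c .
\]
Then $N^\dagger N=p_1P_1$ and $N^\dagger Z_x=0$.

Let $\calX$ consist of the arrays that are regular in two arrangements: as an $nr\times k_2$ matrix with columns $c$, and as a $k_2n\times r$ matrix $X$ with columns $e$. The first condition gives $Z_x^\dagger Z_x\preceq p_2P_2/2$. With $L_0=\sqrt{I-p_1P_1-p_2P_2}$ and a fixed unit vector $\ket0\in B$, the map
\[
\Phi_x(\rho)=L_0\rho L_0+\Tr_{\C^r}\big[(N+Z_x)\rho(N+Z_x)^\dagger\big]+\Tr\big[(p_2P_2-Z_x^\dagger Z_x)\rho\big]\,\ket0\bra0
\]
is therefore a channel. It lies in $\calG_q(I)$ by Eq.~\eqref{eq:member}.

\emph{Separation.} Up to isometries, $(P_2^\top\otimes I)(\Gamma_{\Phi_x}-\Gamma_{\Phi_{x'}})(P_1^\top\otimes I)$ equals $\delta\sqrt{p_1/n}\,(X-X')$. For far arrays, Eqs.~\eqref{eq:diamond} and~\eqref{eq:far} give
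\[
\dn{\Phi_x-\Phi_{x'}}\ge\frac{\delta\sqrt{p_1/n}}{\sqrt{k_1k_2}}\cdot\frac{k_2nr}{25C_0\sqrt{k_2n}}=\frac{\delta\sqrt{p_1nr}}{25C_0}>2\eps .
\]

\emph{Neighbors.} Let $x'\sim x$ differ in an entry with first index $c$. Put $R=(p_2P_2-Z_x^\dagger Z_x-Z_{x'}^\dagger Z_{x'})^{1/2}$ and
\[
W=L_0\oplus(N+Z_x)\oplus\big(\ket0\otimes(Z_{x'}\oplus R)\big),\qquad
W'=L_0\oplus(N+Z_{x'})\oplus\big(\ket0\otimes(Z_x\oplus R)\big).
\]
The summands map into orthogonal sectors of the environment. In the last summand $B$ is in the state $\ket0$, and everything else belongs to the environment. Thus $W$ and $W'$ are Stinespring isometries of $\Phi_x$ and $\Phi_{x'}$. Because $Z_x$ and $Z_{x'}$ have traded places, their overlap is Hermitian:
\[
W^\dagger W'=I-(Z_x-Z_{x'})^\dagger(Z_x-Z_{x'})=I-4\delta^2\ket c\bra c .
\]
Purify the protocol, and run it once with $W$ and once with $W'$. Let $\tau_{x,t}$ be the input marginal of query $t$ under $\Phi_x$, which does not depend on the dilation. By Cauchy--Schwarz, query $t$ changes the inner product of the two global states by at most $2\delta^2\bra c(\tau_{x,t}+\tau_{x',t})\ket c$. The other operations preserve it, and the final measurement cannot decrease fidelity. Hence
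\[
\Hel(\Prob_x,\Prob_{x'})\le2\delta^2\sum_t\bra c(\tau_{x,t}+\tau_{x',t})\ket c .
\]
Each $c$ accounts for a fraction $1/k_2$ of the entries, so Lemma~\ref{lem:assouad} yields
\[
\frac1{30}\le\calI\le\frac{4\delta^2}{k_2}\max_x\sum_t\Tr(P_2\tau_{x,t}).
\]
The sum is at most $T$, and $\delta^{-2}\asymp sd^2/\eps^2$. This proves the first bound. For a parallel protocol $\sum_t\tau_{x,t}$ does not depend on the channel. Choosing $A_2$ to be spanned by its $k_2$ lowest eigenvectors bounds the sum by $Tk_2/d$, which proves the second.
\end{proof}

\subsection{Proof of the lower bounds in the main theorems}

For Theorem~\ref{thm:main}, only the term $d^2/\eps^2$ remains. If $q\ge C_3\eps^2$, it follows from Lemma~\ref{lem:unitary}. Otherwise $\eps\le s<C_3\eps^2d$, so $sk^2d^3\ge\eps d^3\ge d^2/C_3$ and Proposition~\ref{prop:inc} already implies it.

For Theorem~\ref{thm:below}, note that $\calG_q$ contains all unitary channels. The incoherent bound is then Lemma~\ref{lem:unitary}. The coherent bound is the theorem of Ref.~\cite{HKOT} that learning a unitary to sufficiently small diamond error $\eps$ takes $\Omega(d^2/\eps)$ queries. \qed

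\section{Matching upper bounds}\label{sec:upper}

Until the final subsection we assume $0<\eps\le\bar p$. It suffices to reach error $O(\eps)$, because rescaling $\eps$ by a constant changes each rate by a constant. Passing to the nearest channel at most doubles the error. ``With high probability'' means with failure probability at most $e^{-Cd}$, for a constant $C$ as large as we wish. Each basic protocol relies on $O(\log d)$ such events, on which we condition. It stops if it exceeds its query budget.

\subsection{Heralding the noise}

We expand the channel around the identity, as in the error-matrix formalism~\cite{Korotkov}. Given Kraus operators $L_j$ of $\Phi$, put $t_j=\Tr L_j/d$ and
\[
\calN(\rho)=\sum_j(L_j-t_jI)\rho(L_j-t_jI)^\dagger,\qquad E=\calN^\dagger(I),\qquad G=\sum_j\bar t_jL_j .
\]
We call $\calN$ the \emph{noise} and $E$ the \emph{error operator}. With $F=F(\Phi,I)=\Tr G/d$, expanding the products gives
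\begin{equation}\label{eq:split}
\Phi(\rho)=\calN(\rho)+G\rho+\rho G^\dagger-F\rho,\qquad E=(1+F)I-G-G^\dagger .
\end{equation}
Hence $\Tr E=(1-F)d$, which is at most $s$ on $\calG_q(I)$. Cauchy--Schwarz gives $\|G\|_\infty\le1$, so $0\preceq E\preceq4I$. By Eq.~\eqref{eq:split}, it is enough to learn $G$ in operator norm and $\calN$ in diamond norm.

For a projector $P$, let $\calN_P=\calN(P\cdot P)$. A \emph{flagged copy} of a subnormalized state $\omega$ is the state $\omega\oplus(1-\Tr\omega)$, on a space with one extra dimension.

\begin{lemma}[Heralding]\label{lem:herald}
For any projector $P$ of rank $K\ge1$, one query prepares a flagged copy of $\Gamma_{\calN_P}/(4K)$.
\end{lemma}

\begin{proof}
Apply $\Phi$ to the last register of $\frac1{\sqrt2}\big(\ket0\kket P/\sqrt K+\ket1\kket I/\sqrt d\big)$. Then apply the filter
\[
\mathsf F=\frac1{\sqrt2}\Big(\bra0\otimes I-\bra1\otimes\frac{\kket P\bbra I}{\sqrt{Kd}}\Big),\qquad\mathsf F\mathsf F^\dagger\preceq I,
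\]
and output the flag if it fails. The Kraus operator $L_j$ contributes the vector $\kket{(L_j-t_jI)P}/(2\sqrt K)$.
\end{proof}

\subsection{Norm estimates and estimators}

The next three lemmas are proved in Appendices~\ref{app:norms}--\ref{app:aux}.

\begin{lemma}[Diamond norms of blocks]\label{lem:blocks}
Let $\Delta$ be a linear map, and let $Q,Q'$ be projectors on $A$.
\begin{enumerate}
\item[(a)] Both $\Delta(Q\cdot Q')$ and $\Delta(Q'\cdot Q)$ have diamond norm at most $d\sqrt{\rank Q}\,\|\Delta\|_\times$.
\item[(b)] If projectors $Q_a$ sum to $I$ and $\dn{\Delta(Q_a\cdot Q_b)}\le e_{ab}=e_{ba}$, then $\dn\Delta\le\max_a\sum_be_{ab}$.
\item[(c)] $\dn{\calN(Q\cdot Q')}^2\le\|QEQ\|_\infty\|Q'EQ'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Estimating the noise]\label{lem:est}
Let $P$ have rank $K\ge1$, let $\Tr(PE)\le\sigma$, and let $\kappa\ge K$. Suppose we hold $T\ge d$ flagged copies of $\Gamma_{\calN_P}/(4\kappa)$, and put $\theta=\kappa d/T$. Then $\calN_P$ can be estimated with an error $\Delta$ that satisfies the following with high probability.
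\begin{enumerate}
\item[(a)] Using a fixed single-copy measurement, $\|\Delta\|_\times\lesssim\sqrt{\sigma\theta}+\theta$.
\item[(b)] Using a joint measurement, $\Delta=\Delta'+\Delta''$ with $\dn{\Delta'}\lesssim\sqrt{\sigma d\theta}$ and $\|\Delta''\|_\times\lesssim\theta\sqrt K$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Preliminary estimates]\label{lem:aux}
Incoherent protocols achieve the following with high probability.
\begin{enumerate}
\item[(a)] For $0<\zeta\le1$, estimate $G$ to operator-norm error $\zeta$ with $O(d^2/\zeta^2)$ non-adaptive queries.
\item[(b)] If $\Tr E\le s$ and $0<\zeta\le s$, estimate $E$ to operator-norm error $\zeta$ with $O(sd^2/\zeta^2)$ non-adaptive queries.
\item[(c)] For any $q\in[0,1]$, $\Phi\in\calG_q$ and $0<\eta\le1$, use $O(d^2/\eta)$ queries to find a unitary $V$ such that the error operator of $\calV^{-1}\circ\Phi$ satisfies
\begin{equation}\label{eq:aligned}
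E\preceq E_0+\frac\eta4I\qquad\text{for some }E_0\succeq0\text{ with }\Tr E_0\lesssim s .
\end{equation}
\end{enumerate}
\end{lemma}

Part (a) learns $G$ at cost $O(d^2/\eps^2)$, so from now on we concentrate on $\calN$.

\subsection{The non-adaptive protocol}\label{sec:na}

Let $\Phi\in\calG_q(I)$. Apply Lemmas~\ref{lem:herald} and~\ref{lem:est}(a) with $P=I$ and $T=\lceil skd^4/\eps^2\rceil$. Then $\theta\le\eps^2/(skd^2)\le s$, so $\|\Delta\|_\times\lesssim\eps/(d\sqrt k)$. With $O(sd^2/\eps^2)$ further queries, obtain a Hermitian $\widehat E$ within $\eps$ of $E$.

The rest is post-processing. Let $Q$ be the spectral projector of $\widehat E$ for $(2\eps,\infty)$. Then $QEQ\succeq\eps Q$, so $\rank Q\le k$, and $\|Q^\perp EQ^\perp\|_\infty\le3\eps$. Keep the blocks $(Q\cdot I)$ and $(Q^\perp\cdot Q)$ of the estimate, and set the block $(Q^\perp\cdot Q^\perp)$ to zero. By Lemma~\ref{lem:blocks}(a,c), the error is at most $2d\sqrt k\,\|\Delta\|_\times+3\eps\lesssim\eps$. This proves the upper bound on $T_{\rm na}$.

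\subsection{Sorting inputs by error probability}\label{sec:levels}

The other protocols share the following construction. Put
\[
\eta=\frac s\ell=\max\Big\{q,\frac{\eps^2}{\bar p}\Big\}\le\bar p .
\]
Assume that Eq.~\eqref{eq:aligned} holds and that we have a Hermitian $\widehat E$ with $\|\widehat E-E\|_\infty\le\eta/4$.

Let $p_a=2^a\eta$. Let $Q_0$ be the spectral projector of $\widehat E$ for $(-\infty,\eta]$, and $Q_a$ the one for $(p_a/2,p_a]$ when $a\ge1$. Since $\|\widehat E\|_\infty\lesssim\bar p$, there is a universal $\Lambda\ge1$ such that only levels with $p_a\le\Lambda\bar p$ occur. We consider only these levels. There are $O(\log d)$ of them, as $\bar p/\eta\le d$. Put $P_a=\sum_{b\ge a}Q_b$ and $K_a=\rank P_a$.

We \emph{keep} the block $(a,b)$ if $p_ap_b>\Lambda\eps^2$, and estimate all other blocks by zero. Since $\|Q_aEQ_a\|_\infty\le2p_a$, Lemma~\ref{lem:blocks}(c) bounds a discarded block by $2\sqrt{p_ap_b}$. In each row these bounds form a geometric series with largest term $O(\eps)$. By Lemma~\ref{lem:blocks}(b), the whole discarded part of $\calN$ has diamond norm $O(\eps)$.

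Call a level \emph{active} if it occurs in a kept block. We claim that
\begin{equation}\label{eq:budget}
\sum_{a\text{ active}}p_aK_a\lesssim s,\qquad\text{and}\qquad\Tr(P_aE)\lesssim s\quad\text{for each active }a .
\end{equation}
Indeed, a unit eigenvector $v$ of $\widehat E$ with eigenvalue $\lambda>\eta$ has $\lambda\le\bra vE_0\ket v+\eta/2$, so $\lambda\le2\bra vE_0\ket v$. Therefore
\[
\sum_{a\ge1}p_aK_a\le2\sum_{b\ge1}p_b\rank Q_b\le8\Tr E_0 .
\]
If $\eta=q$, then $p_0K_0=s$. If $\eta>q$, then $p_0p_b\le\Lambda\eps^2$ for every level $b$, so level $0$ is not active. This proves the first claim. The second follows from $\Tr(P_aE)\le\Tr E_0+p_aK_a$.

For each active $a$ with $K_a\ge1$ we estimate $\calN_{P_a}$, with an error $\Delta_a$. This estimate supplies the kept blocks $(a,b)$ and $(b,a)$ with $b\ge a$. It remains to choose the number of queries at each level.

\subsection{The adaptive incoherent protocol}

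For $\Phi\in\calG_q$, apply Lemma~\ref{lem:aux}(c) with its parameter set to $q$. This reduces the problem to a known target and infidelity $O(q)$, at cost $O(d^3/s)\le O(sk^2d^3/\eps^2)$. So assume $\Phi\in\calG_q(I)$. If $k=d$, the non-adaptive protocol already has the required cost, so let $k=s/\eps$.

Eq.~\eqref{eq:aligned} holds with $E_0=E$. Since $\eta\ge\eps^2/s$, Lemma~\ref{lem:aux}(b) provides $\widehat E$ with $O(s^3d^2/\eps^4)$ queries. At level $a$, use Lemmas~\ref{lem:herald} and~\ref{lem:est}(a) with $\kappa=K_a$ and
\[
T_a=d+\Big\lceil\frac{s^2d^3p_aK_a}{\eps^4}\Big\rceil .
\]
By Eq.~\eqref{eq:budget}, $\sum_aT_a\lesssim s^3d^3/\eps^4=sk^2d^3/\eps^2$. Moreover $\theta_a\le\eps^4/(s^2d^2p_a)\le s$, so $\|\Delta_a\|_\times\lesssim\eps^2/(d\sqrt{sp_a})$. For $b\ge a$, Lemma~\ref{lem:blocks}(a) bounds the error in a kept block $(a,b)$ or $(b,a)$ by
\[
d\sqrt{K_b}\,\|\Delta_a\|_\times\lesssim\frac{\eps^2}{\sqrt{p_ap_b}} .
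\]
Kept blocks have $p_ap_b>\eps^2$, so each row is again a geometric series with sum $O(\eps)$. Lemma~\ref{lem:blocks}(b) completes the proof of the upper bound on $T_{\rm ad}$.

\subsection{Protocols with quantum memory}\label{sec:coh}

We now use Lemma~\ref{lem:est}(b) at each level. Let $b(a)$ be the least $b\ge a$ for which $(a,b)$ is kept, and skip level $a$ if there is none. The blocks supplied by level $a$ form two strips, $(Q_a\cdot P_{b(a)})$ and $(P_{\max\{b(a),a+1\}}\cdot Q_a)$. Eq.~\eqref{eq:budget} gives $K_aK_{b(a)}\lesssim s^2/\eps^2$. Restricting to a strip does not increase the diamond norm of $\Delta_a'$, and Lemma~\ref{lem:blocks}(a) applies to $\Delta_a''$. So level $a$ contributes an error
\begin{equation}\label{eq:strip}
\lesssim\sqrt{sd\theta_a}+d\sqrt{K_aK_{b(a)}}\,\theta_a\lesssim\sqrt{sd\theta_a}+\frac{sd\theta_a}\eps .
\end{equation}

\emph{Coherent protocol for $s\ge1$.} Let $\Phi\in\calG_q$, and note that $\eps^2\le\eta\le1$. Use Lemma~\ref{lem:aux}(c) to arrange Eq.~\eqref{eq:aligned}. Learn $G$ to error $\min\{\eps,\eta/12\}$, and compute $\widehat E$ from Eq.~\eqref{eq:split}. These steps cost $O(d^2/(\eps^2\eta))$, which is $O(s\ell d^2/\eps^2)$ because $s\ge1$. At level $a$ take $\kappa=K_a$ and
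\[
T_a=d+\big\lceil2^{-a/2}s\ell d^2/\eps^2\big\rceil .
\]
The total is $O(s\ell d^2/\eps^2)$. Eq.~\eqref{eq:budget} gives $K_a\lesssim2^{-a}\ell$, so $sd\theta_a\lesssim2^{-a/2}\eps^2$. The errors~\eqref{eq:strip} therefore sum to $O(\eps)$.

\emph{Coherent protocol for $s<1$.} We repeat the gate about $1/s$ times and apply the previous case. Appendix~\ref{app:amp} proves the following.

\begin{lemma}[Amplification]\label{lem:amp}
For $\eps\le s<1$, a coherent protocol learns $\calG_q$ with $O(s\ell d^2/\eps^2)$ queries.
\end{lemma}

\emph{Parallel protocol.} Let $\Phi\in\calG_q(I)$. Lemma~\ref{lem:aux}(b) provides $\widehat E$ non-adaptively at cost $O(sd^2/\eta^2)\le O(sd^3/\eps^2)$. Use the other queries to prepare and store flagged copies of $\Gamma_\calN/(4d)$. Once $\widehat E$ is known, the filter $P_a^\top\otimes I$ turns them into the copies required by Lemma~\ref{lem:est}, with $\kappa=d$. Allotting $\lceil sd^3\log^2(2d)/\eps^2\rceil$ copies to each level makes Eq.~\eqref{eq:strip} at most $O(\eps/\log d)$. Summing over the $O(\log d)$ levels proves the upper bound on $T_{\rm par}$.

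\subsection{Proof of the upper bounds in the main theorems}

The preceding subsections give all the upper bounds in Theorem~\ref{thm:main}. For the coherent part of Theorem~\ref{thm:below}, weaken the promise to $s=C_\star\eps$. Then $\ell\le C_\star^2$ and the cost is $O(d^2/\eps)$. For the incoherent part, suppose $s\le\eps$ and apply Lemma~\ref{lem:aux}(c) with $\eta=\eps$. Afterwards $\dn\calN\le\|E\|_\infty\lesssim\eps$, so estimating $G$ alone gives error $O(\eps)$ with $O(d^2/\eps^2)$ queries. Rescaling $\eps$ gives the constant $c_\star$. \qed

\section{Discussion}

A bound on the infidelity lowers the cost of full process tomography without any assumption on rank or locality. The factor $d^2$ gained by quantum memory~\cite{BGM} persists when the gate is to be resolved more finely than its infidelity. At coarser accuracy the learner benefits from finding the noisy inputs, so adaptivity matters. Memory then matters less, for the following reason. In our protocols, the interference between $k_1$ noisy and $k_2\ge k_1$ quieter directions costs about $sk_1k_2d^3/\eps^2$ queries without memory, and $sk_2d^2/\eps^2$ with it. The first cost is constant along the boundary $k_1k_2\asymp s^2/\eps^2$ of the visible region. The second is largest at its most unbalanced end.

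Several questions remain. Between $q=c_\star\eps/d$ and $q=C_\star\eps/d$ the incoherent cost rises from $d^2/\eps^2$ to $d^2/\eps^2+d^3/\eps$, and we have not located this transition. We also have not determined the parallel rate for $q<d^{-2}$, or the benefit of knowing the target below the noise threshold. Finally, our protocols use ancillas and assume ideal preparation and measurement, and we have not optimized their classical processing. It would be useful to know whether the incoherent rates can be reached without ancillas, as they can for $q=1$.

\appendix

\section{Remaining proofs for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Let $\hat x\in\calX$ index the channel nearest to the estimate. On success, $\hat x$ is not far from $x$. So for each $x\in\calX$, the expected fraction of wrong entries is at most $1/3+1/50$. If $x'\sim x$ differ in entry $j$, then
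\[
\Prob_x[\hat x_j\ne x_j]+\Prob_{x'}[\hat x_j\ne x'_j]\ge1-\mathrm{TV}(\Prob_x,\Prob_{x'})\ge1-\sqrt{2\Hel(\Prob_x,\Prob_{x'})}.
\]
At least $98\%$ of the edges of the cube have both ends in $\calX$. Summing over them and using concavity gives $2(1/3+1/50)\ge0.98-\sqrt{2\calI}$, so $\calI\ge1/30$.

For an incoherent protocol, telescope over the histories $h$ that precede each round:
\[
\Hel(\Prob_x,\Prob_{x'})=\sum_t\sum_h\sqrt{\Prob_x(h)\Prob_{x'}(h)}\,\Hel(\mu_{x,t},\mu_{x',t})
\le\frac12\sum_t(\E_x+\E_{x'})\Hel(\mu_{x,t},\mu_{x',t}).
\]
The two expectations contribute equally to the sum over ordered pairs, which gives Eq.~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unitary}]
For a regular $n\times n$ sign matrix $X$, let $H_X=\delta\,\mathsf H(X)$ on $B_0\oplus B_1$, extended by zero, where $\delta=10\eps/\sqrt n$. Put $U_X=e^{iH_X}$. Then $\|H_X\|_\infty\le10C_0\eps\le1/6$. The fidelity with $I$ is at least $(1-\|H_X\|_\infty^2/2)^2\ge1-C_3\eps^2$, with $C_3=100C_0^2$.

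In a Banach algebra, elements of norm at most $1/3$ satisfy $\|e^a-e^b\|\ge(2-e^{1/3})\|a-b\|\ge\|a-b\|/2$, by the power series. Apply this to the maps $i[H_X,\cdot\,]$. The spectrum of $H_X-H_{X'}$ is symmetric, so $\dn{[H_X-H_{X'},\cdot\,]}\ge2\delta\|X-X'\|_\infty$. Far matrices thus give channels at distance at least
\[
\delta\|X-X'\|_2/\sqrt n\ge\delta\sqrt{4n/50}>2\eps .
\]
In a round with input marginal $\tau$, purifying the input gives $\Hel(\mu_X,\mu_{X'})\le\frac12\|(U_X-U_{X'})\sqrt\tau\|_2^2$. Duhamel's formula gives
\[
\|(U_X-U_{X'})\sqrt\tau\|_2^2\le\int_0^1\|(H_X-H_{X'})e^{iuH_X}\sqrt\tau\|_2^2\,du .
\]
Since $\sum_{X'\sim X}(H_X-H_{X'})^2\preceq4\delta^2nI$, Lemma~\ref{lem:assouad} with $m=n^2$ yields $1/30\le2T\delta^2/n$. Hence $T\gtrsim d^2/\eps^2$.
\end{proof}

\section{Proof of the block estimates}\label{app:norms}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(a) By Eq.~\eqref{eq:diamond}, we must bound the trace norm of $Y=(S\otimes I)\Gamma_\Delta(S'\otimes I)$ when $\|S\|_2,\|S'\|_2\le1$ and one of $S,S'$ has rank at most $\rank Q$. In singular bases of $S$ and $S'$, the matrix $Y$ consists of $d\times d$ blocks of operator norm at most $\sigma_i(S)\sigma_j(S')\|\Delta\|_\times$. Thus $\|Y\|_2\le\sqrt d\,\|\Delta\|_\times$. Now use $\|Y\|_1\le\sqrt{d\rank Q}\,\|Y\|_2$.

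(b) For unit vectors $\psi,\phi$ on a reference system and $A$,
\[
\|(\id\otimes\Delta)(\ket\psi\bra\phi)\|_1\le\sum_{a,b}e_{ab}\|Q_a\psi\|\|Q_b\phi\|\le\frac12\sum_{a,b}e_{ab}\big(\|Q_a\psi\|^2+\|Q_b\phi\|^2\big)\le\max_a\sum_be_{ab}.
\]

(c) Write $\calN(\rho)=\Tr_{\rm env}(W\rho W^\dagger)$ with $W^\dagger W=E$. Then $\dn{\calN(Q\cdot Q')}\le\|WQ\|_\infty\|WQ'\|_\infty$.
\end{proof}

\section{Proof of the estimator bounds}\label{app:est}

Let $\gamma$ denote the standard complex Gaussian measure. We use the following net argument~\cite{Vershynin}. A form that is linear or antilinear in each of at most four unit vectors has maximum modulus at most twice its maximum over $1/8$-nets. In dimension $D$, such a net has $e^{O(D)}$ points.

\begin{proof}[Proof of Lemma~\ref{lem:est}(a)]
Consider flagged copies of any subnormalized state $\omega$. Measure each with the POVM consisting of the flag and the elements $\ket g\bra g\,\gamma(dg)$. Record $Y=0$ for the flag and $Y=\ket g\bra g-I$ otherwise, and let $\widehat\omega$ be the average. Wick's formula gives $\E Y=\omega$.

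For Hermitian $O$ with $\|O\|_2=1$, the variable $\bra gO\ket g-\Tr O$ is, under $\gamma$, a sum of independent centered exponentials whose coefficients have unit $\ell_2$ norm. Its $L^j$ norm is therefore $O(j)$. By Cauchy--Schwarz, for $j\ge2$,
\[
\E|\Tr(OY)|^j\le\big(\E_\gamma\bra g\omega\ket g^2\big)^{1/2}\big(\E_\gamma|\bra gO\ket g-\Tr O|^{2j}\big)^{1/2}\le\sqrt2\,(Cj)^j\Tr\omega .
\]
Apply the moment form of Bernstein's inequality~\cite[Theorem~2.10]{BLM} to the Hermitian and anti-Hermitian parts of a general $O$. For $u\ge1$, with probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:bernstein}
|\Tr O(\widehat\omega-\omega)|\lesssim\|O\|_2\Big(\sqrt{\frac{u\Tr\omega}T}+\frac uT\Big).
\end{equation}
Now take $\omega=\Gamma_{\calN_P}/(4\kappa)$, so that $\Tr\omega\le\sigma/(4\kappa)$, and use $4\kappa\widehat\omega$ as the estimated Choi operator. Eq.~\eqref{eq:bernstein} with $u\asymp d$, and a union bound over nets for the four vectors in $\|\cdot\|_\times$, prove the claim.
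\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}(b)]
The flagged state $\rho$ is supported on a known space of dimension $D=Kd+1$. We use the random purification theorem~\cite{TWZ,PSTW}: for every $D$ and $T$ there is a channel that, for all $D$-dimensional states $\rho$, maps $\rho^{\otimes T}$ to $\E_U(\ket\Psi\bra\Psi)^{\otimes T}$. Here $\ket\Psi\in\C^D\otimes\C^D$ has coefficient matrix $\Psi=\sqrt\rho\,U$, and $U$ is Haar random. Apply this channel and condition on $U$.

Measure with the POVM $(\ket Y\bra Y)^{\otimes T}\gamma(dY)/T!$ on the symmetric subspace, where $Y$ ranges over $D\times D$ matrices. This is the Gaussian form of Hayashi's measurement~\cite{Hayashi}. The outcome has density $|\langle\Psi|Y\rangle|^{2T}/T!$ relative to $\gamma$. So $|\langle\Psi|Y\rangle|^2$ has the Gamma$(T+1)$ law, and the component of $Y$ orthogonal to $\Psi$ is standard Gaussian. Adding and subtracting an independent standard Gaussian multiple of $\Psi$, we can write
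\[
Y=z\Psi+W,
\]
where $W$ is a standard Gaussian matrix and $\big||z|-\sqrt T\big|\lesssim\sqrt d$ with high probability. We do not need $z$ and $W$ to be independent.

Delete the flag row from $Y$, $\Psi$ and $W$, keeping their names. Then $\Psi\Psi^\dagger=\Gamma_{\calN_P}/(4\kappa)$ and $\|\Psi\|_2^2\le\sigma/(4\kappa)$. Estimate the Choi operator by $4\kappa(YY^\dagger-DI)/T$. The error is
\[
\Gamma_\Delta=\Big(\frac{|z|^2}T-1\Big)\Gamma_{\calN_P}+\frac{4\kappa}T\big(z\Psi W^\dagger+\bar zW\Psi^\dagger\big)+\frac{4\kappa}T\big(WW^\dagger-DI\big).
\]
The first two terms define $\Delta'$, and the third defines $\Delta''$.

Since $\dn{\calN_P}\le\min\{\sigma,4\}\le2\sqrt\sigma$ and $T\ge d$, the first term has diamond norm $\lesssim\sqrt{\sigma d/T}\le\sqrt{\sigma d\theta}$.

For the second term, H\"older's inequality gives, for $\|S\|_2=\|S'\|_2=1$,
\[
\|(S\otimes I)\Psi W^\dagger(S'\otimes I)\|_1\le\sqrt d\,\|\Psi W^\dagger(S'\otimes I)\|_2\le\sqrt d\max_{\|v\|=1}\|\Psi W^\dagger(\ket v\otimes I)\|_2 .
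\]
For a fixed unit $v\in\operatorname{ran}P^\top$, the matrix $W^\dagger(\ket v\otimes I)$ is a standard $D\times d$ Gaussian. The last norm has mean at most $\sqrt d\,\|\Psi\|_2$ and is $\|\Psi\|_2$-Lipschitz in that matrix. Gaussian concentration and a net over $v$ bound its maximum by $O(\sqrt d\,\|\Psi\|_2)$ with high probability. The adjoint term obeys the same bound. The second term therefore has diamond norm $\lesssim(\kappa/\sqrt T)\,d\sqrt{\sigma/\kappa}=\sqrt{\sigma d\theta}$.

Finally, a matrix element of $WW^\dagger-DI$ between fixed unit vectors is a sum of $D$ independent centered variables of bounded subexponential norm. By Bernstein's inequality and the nets, all elements between product unit vectors are $O(\sqrt{Dd}+d)=O(d\sqrt K)$ with high probability. Hence $\|\Delta''\|_\times\lesssim\theta\sqrt K$.
\end{proof}

\section{Proof of the preliminary estimates}\label{app:aux}

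\begin{proof}[Proof of Lemma~\ref{lem:aux}]
(a) We have $\kket G=J_\Phi\kket I$. Each matrix element of $G$ between unit vectors is thus $\Tr(OJ_\Phi)$ for some $O$ with $\|O\|_2=\sqrt d$. One query prepares $J_\Phi$. Eq.~\eqref{eq:bernstein} with $u\asymp d$ and the net argument give operator-norm error $\lesssim d/\sqrt T+d^{3/2}/T$. The same procedure estimates the matrix with vectorization $J_\Phi\kket{U_0}$, for any known unitary $U_0$.

(b) Use Lemma~\ref{lem:herald} with $P=I$ and discard $B$. This gives flagged copies of $E^\top/(4d)$. Eq.~\eqref{eq:bernstein} with $u\asymp d$ and the net argument give operator-norm error $\lesssim\sqrt{sd^2/T}+d^2/T$.

(c) If $q\ge1/100$, take $V=I$ and $E_0=E$. Otherwise let $\Phi\in\calG_q(U)$, and write $J_U=\kket U\bbra U/d$. The Fuchs--van de Graaf inequality gives $\|J_\Phi-J_U\|_\infty\le\sqrt q\le0.1$. Using Eq.~\eqref{eq:bernstein} with $u\asymp d^2$, estimate $J_\Phi$ to operator-norm error $0.1$ with $O(d^2)$ queries. Let $U_0$ be a unitary with $J_{U_0}$ nearest to the estimate. Then $\|J_U-J_{U_0}\|_\infty\le0.4$, so $|\Tr(U^\dagger U_0)|/d\ge0.9$. After adjusting the phase of $U$, the number $\alpha=\bbra UJ_\Phi\kket{U_0}/d$ lies in $[1/2,1]$.

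Write $L_j=a_jU+N_j$ with $\Tr(U^\dagger N_j)=0$. Then $\sum_j|a_j|^2\le1$ and $\sum_j\|N_j\|_2^2\le s$. Define $G_0$ by $\kket{G_0}=J_\Phi\kket{U_0}$. It equals $\sum_jc_jL_j$, where $c_j=\Tr(L_j^\dagger U_0)/d$ and $\sum_j|c_j|^2\le1$. Hence
\[
\|G_0-\alpha U\|_2=\Big\|\sum_jc_jN_j\Big\|_2\le\sqrt s .
\]
By (a), $O(d^2/\eta)$ queries give $\widehat G_0$ within $\zeta=c\sqrt\eta$ of $G_0$ in operator norm, for a small constant $c$. Let
\[
\mathcal B=\{R+Z:\|R\|_2\le\sqrt s,\ \|Z\|_\infty\le\zeta\}.
\]
Choose any $\beta\in[1/2,1]$ and unitary $V$ with $\widehat G_0-\beta V\in\mathcal B$. The pair $(\alpha,U)$ shows that this is possible.

The set $\mathcal B$ is convex and symmetric, so $\alpha U-\beta V\in2\mathcal B$. Comparing Hilbert--Schmidt norms gives $|\alpha-\beta|\le2\sqrt q+2\zeta$, so $(\alpha-\beta)V\in2\mathcal B$ as well. Thus $U-V\in8\mathcal B$. That is, $V^\dagger U=I+R+Z$ with $\|R\|_2\le8\sqrt s$ and $\|Z\|_\infty\le8\zeta$.

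The Kraus operators of $\calV^{-1}\circ\Phi$ are $a_jI+(a_jR+V^\dagger N_j)+a_jZ$. Taking the traceless part does not increase the Hilbert--Schmidt norm, and at most doubles the operator norm. If $M_j$ is the traceless part of $a_jR+V^\dagger N_j$, then
\[
E\preceq2\sum_jM_j^\dagger M_j+8\|Z\|_\infty^2I,\qquad\sum_j\|M_j\|_2^2\lesssim s .
\]
For small enough $c$, this is Eq.~\eqref{eq:aligned}.
\end{proof}

\section{Proof of the amplification lemma}\label{app:amp}

We combine the doubling scheme of Ref.~\cite{HKOT} with the leading Kraus operator of Ref.~\cite{CAE}.

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
The case $s=1$ of Section~\ref{sec:coh} learns $\calG_{1/d}$ to error $\zeta\le1$ with
\begin{equation}\label{eq:base}
O\big(d^2\zeta^{-2}\min\{d,\zeta^{-2}\}\big)
\end{equation}
queries. Repeating it and selecting an estimate close to a majority of the others lowers the failure probability to $\beta$, at the price of a factor $O(\log(1/\beta))$. If $s>1/100$, Eq.~\eqref{eq:base} already proves the lemma, so assume $s\le1/100$. We need three facts.

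\emph{(i) Every $\Phi\in\calG_q$ is within diamond distance $3s$ of a unitary channel.} The top eigenvalue of $\Gamma_\Phi$ is at least $d-s$. So $\Phi$ has a Kraus operator $L$ for which $D=I-L^\dagger L\succeq0$ has trace at most $s$. The remaining Kraus operators form a map of diamond norm $\|D\|_\infty\le s$. The unitary polar factor of $L$ is within $\|I-|L|\|_\infty\le s$ of $L$ in operator norm.

\emph{(ii) If $\Phi\in\calG_q$ and $2mq\le1$, then $\Phi^m\in\calG_{2mq}$.} Since $\|L\|_\infty\le1$,
\[
\Tr\big(I-(L^m)^\dagger L^m\big)=\sum_{j<m}\Tr\big((L^j)^\dagger DL^j\big)\le ms .
\]
The fidelity of $\Phi^m$ with the polar factor of its Kraus operator $L^m$ is therefore at least $(\Tr|L^m|/d)^2\ge(1-mq)^2$.

\emph{(iii) Channels $\Psi,\Psi'$ within distance $1/(2m)$ of $\id$ satisfy $\dn{\Psi-\Psi'}\le\frac2m\dn{\Psi^m-\Psi'^m}$.} Indeed,
\[
\Psi^m-\Psi'^m=\sum_{j<m}\Psi^j(\Psi-\Psi')\Psi'^{\,m-1-j},
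\]
and each summand differs from $\Psi-\Psi'$ by at most $\frac12\dn{\Psi-\Psi'}$.

Now let $m_j=2^j$, and let $j_*$ be the largest index with $m_{j_*}s\le1/100$. Stage $j\le j_*$ starts from a unitary $V_j$ with $\dn{\Phi-\calV_j}\le1/(2m_j)$. To obtain $V_0$, learn $\Phi$ to error $1/16$ and take the nearest unitary channel. By (i), its distance from $\Phi$ is at most $1/8+3s\le1/2$.

In stage $j$, put $\Psi=\calV_j^{-1}\circ\Phi$. By (ii), $\Psi^{m_j}\in\calG_{1/d}$, and we learn this channel to an error $\zeta_j$. Among the channels within $1/(2m_j)$ of $\id$, let $\widehat\Psi$ be one whose $m_j$-th power is nearest to the estimate. By (iii), the channel $\calV_j\circ\widehat\Psi$ is within $4\zeta_j/m_j$ of $\Phi$.

For $j<j_*$, take $\zeta_j=1/64$, and let $\calV_{j+1}$ be the unitary channel nearest to $\calV_j\circ\widehat\Psi$. By (i),
\[
\dn{\Phi-\calV_{j+1}}\le\frac1{8m_j}+3s\le\frac1{2m_{j+1}},
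\]
as the next stage requires. For $j=j_*$, take $\zeta_j=m_j\eps/4\asymp\eps/s$ and output $\calV_j\circ\widehat\Psi$. Its error is at most $\eps$.

Allow stage $j$ a failure probability $2^{j-j_*}/100$, and the initial step $1/100$. The total is below $1/3$. One use of $\Psi^{m_j}$ takes $m_j$ queries, and $m_{j_*}\asymp1/s$. By Eq.~\eqref{eq:base}, the number of queries is at most a constant times
\[
\sum_{j<j_*}m_jd^2(j_*-j+1)+\frac1s\cdot\frac{s^2d^2}{\eps^2}\min\Big\{d,\frac{s^2}{\eps^2}\Big\}
\lesssim\frac{d^2}s+\frac{s\ell d^2}{\eps^2}\lesssim\frac{s\ell d^2}{\eps^2},
\]
where the last step uses $s\ge\eps$.
\end{proof}

\end{document}
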